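# How Many Counting Predicates Does Satisfiability Modulo Counting Need? A Nonnegative Rank Theorem for Black-Box Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability Modulo Counting (SMC) asks for a decision that meets Boolean constraints together with $k$ constraints on model counts. Its approximate one-sided form, in which counts are only bounded from below, can be solved with one randomized SAT call. The case $k=1$ is approximate marginal MAP. We determine what further predicates add, for deterministic encodings that use the counted formulae as black boxes. Consider a fixed system of lower bounds on products of model counts, with worst-case thresholds. The least number of one-sided predicates that encodes it approximately is exactly the **nonnegative rank** of its exponent matrix. That many suffice at polynomial size, and fewer require exponential size. Relative to an oracle, the number of predicates therefore defines an infinite hierarchy that starts at SBP, and we show that it stays strictly below AM. Once upper bounds on counts are allowed, the hierarchy collapses. Two predicates then always suffice, and in the black-box model one does not.

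## 1 Introduction

Many planning problems combine a symbolic decision with statistical requirements on its outcome. Satisfiability Modulo Counting (Fredrikson and Jha 2014; Li, Jiang, and Xue 2024) expresses them as Boolean formulae whose predicates compare model counts with thresholds. The XOR-SMC algorithm of Li, Jiang, and Xue approximately solves the *one-sided* form, in which a predicate can only demand that a count be large.

As a motivating example, suppose two residential areas reach a hub by $c_1$ and $c_2$ routes, and the hub reaches two shelters by $c_3$ and $c_4$ routes. A planner requires each of $c_1c_3,\ c_1c_4,\ c_2c_3,\ c_2c_4$ to be large. The direct formulation has four predicates. The four requirements are linearly dependent on a logarithmic scale, so one may hope for three. One may even hope for one, which would put the problem in the format of a marginal MAP or Max#SAT solver (Xue et al. 2016; Fremont, Rabe, and Seshia 2017). In general, how many counting predicates does a specification need?

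Previous research covers three cases.

- With exact thresholds one predicate suffices, because PP is closed under truth-table reductions (Fortnow and Reingold 1996).
- With approximate thresholds and a randomized encoding, XOR-SMC removes all one-sided predicates.
- With approximate thresholds and a deterministic black-box encoding, two one-sided predicates cannot always be merged into one. This is the theorem of Göös et al. (2016) that SBP is not closed under intersection in the query model. Aaronson et al. (2020) proved a quantum analogue.

The last result is the closest to ours. Its proofs average a single count over random inputs. They leave open whether two predicates, tied together by shared decision variables, can express everything. Such predicates must hold on the *same* input, which separate averages do not ensure.

We prove that ***for a fixed system of product constraints, the number of one-sided predicates needed by a deterministic black-box encoding is the nonnegative rank of the exponent matrix*** (Theorem 3 and Corollary 4). With worst-case thresholds and black-box route sets, the shelter example needs all four. Other systems of $d$ constraints on $d$ counts need only $\Theta(\log d)$. The result parallels the theorem of Yannakakis (1991) on extended formulations, with counting predicates in the role of linear inequalities.

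The high-level idea is that a counting predicate, however complicated, certifies no more than one half-space in the space of logarithmic counts. If a required constraint is not a nonnegative combination of these half-spaces, some direction violates it while respecting all of them. We resample the input along that direction and show that all predicates can survive together.

We give three applications. The first is an infinite hierarchy between SBP and AM relative to an oracle. The second is a lower bound on the rounds needed by a deterministic black-box algorithm whose solver has too few predicates. The third shows that the hierarchy is caused by one-sidedness, since two-sided approximate SMC always reduces to two predicates.

The black-box restriction in our lower bounds is hard to avoid. Under a standard hardness assumption, Arthur–Merlin protocols can be derandomized (Miltersen and Vinodchandran 2005), and one-sided approximate SMC then reduces deterministically to SAT.

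## 2 Preliminaries

Logarithms are base 2.

### 2.1 Approximate Counting

A language is in SBP if some #P function is at least $K$ on members and below $K/2$ on non-members, for a polynomial-time computable $K$. It satisfies $\mathrm{MA}\subseteq\mathrm{SBP}\subseteq\mathrm{AM}$ (Böhler, Glaßer, and Meister 2006). Volkovich (2018) describes it as the only known natural class between MA and AM. Sums and products of model counts are model counts, as is a count multiplied by $2^u$ for a polynomially bounded integer variable $u\ge0$.

### 2.2 Nonnegative Rank

Let $A$ be a nonnegative $r\times d$ matrix whose rows $A_j$ each sum to 1. Define $\rho_\varepsilon(A)$ as the least $k$ for which there are $w_1,\dots,w_k\in\mathbb R^d_{\ge0}$ such that every row is within $\ell_1$-distance $\varepsilon$ of $\operatorname{cone}(w_1,\dots,w_k)$. Then $\rho_\varepsilon(A)\le d$, and $\rho_0(A)$ is the nonnegative rank $\operatorname{rank}_+(A)$.

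**Lemma 1.**

1. For each $A$ there is $\varepsilon>0$ with $\rho_\varepsilon(A)=\operatorname{rank}_+(A)$.
2. The identity matrix has $\rho_\varepsilon(I_d)=d$ for all $\varepsilon<1$.
3. If $a$ is at $\ell_1$-distance more than $\varepsilon$ from $\operatorname{cone}(w_1,\dots,w_k)$, then some $v\in[-1,1]^d$ has $\langle w_l,v\rangle\ge0$ for all $l$ and $\langle a,v\rangle<-\varepsilon$.

*Proof.* (1) Scale the generators to sum to 1. For $\varepsilon\le1$, the coefficients approximating a row sum to at most 2. If $k$ generators suffice for every $\varepsilon>0$, a convergent subsequence gives an exact factorization.

(2) A nonnegative vector at distance less than 1 from $e_i$ has more than half its mass on coordinate $i$. So some generator does too. No generator does this for two coordinates.

(3) This is linear programming duality. ∎

### 2.3 Random Subsets

Let $X$ be a sum of independent bits and let $0<\eta\le1$. The Chernoff bounds state that $\Pr[X>(1+\eta)M]\le e^{-\eta^2M/3}$ for any $M\ge\mathbb EX$, and that $\Pr[X<(1-\eta)\mathbb EX]\le e^{-\eta^2\mathbb EX/2}$. The inequality of Harris (1960) states that increasing events of independent bits satisfy $\Pr[\bigcap_l E_l]\ge\prod_l\Pr[E_l]$.

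A *$\pi$-random* subset contains each element independently with probability $\pi$. The next lemma is the standard density-restoring, or spreading, argument (Göös et al. 2016; Alweiss et al. 2021).

**Lemma 2.** Let $S$ be a $\pi$-random subset of a finite set $U$. Let $\mathcal A$ be an event of probability at least $2^{-a}$, and let $\lambda>1$. There is a set $Z$ with $|Z|\le a/\log\lambda$ such that $\mathcal A'=\mathcal A\cap\{Z\subseteq S\}$ has positive probability and
$$\Pr[D\subseteq S\mid\mathcal A']\le(\lambda\pi)^{|D|}\qquad\text{for all }D\subseteq U\setminus Z .$$

*Proof.* Choose $Z$ to maximize $\Pr[\mathcal A,\ Z\subseteq S]/(\lambda\pi)^{|Z|}$. The maximum is at least $2^{-a}$ and at most $\lambda^{-|Z|}$. Comparing $Z$ with $Z\cup D$ gives the inequality. ∎

## 3 Problem Formulation

A *one-sided* SMC formula is
$$\phi(\mathbf x,\mathbf b)\wedge\bigwedge_{l=1}^k\big[b_l\Rightarrow G_l(\mathbf x)\ge K_l\big],\qquad G_l(\mathbf x)=\sum_{\mathbf y}g_l(\mathbf x,\mathbf y),$$
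where the $K_l$ are positive integers. Predicate $l$ is *active* if $b_l=1$. A *two-sided* formula also requires $\neg b_l\Rightarrow G_l(\mathbf x)<K_l$.

A formula is *$\gamma$-satisfiable* if it is satisfiable after $K_l$ is replaced by $\gamma K_l$ in lower bounds and by $K_l/\gamma$ in upper bounds. The *gap problem* is to distinguish satisfiable formulae from those that are not $\frac12$-satisfiable. Raising counts and thresholds to a power widens the gap without changing $k$. Up to this change, the one-sided gap problem is the one that XOR-SMC solves.

**Black-box encodings.** An *instance* consists of functions $f_1,\dots,f_d:\{0,1\}^m\to\{0,1\}$. We identify it with its set of models $S\subseteq\Omega=[d]\times\{0,1\}^m$. For any $X\subseteq\Omega$, write $X_i$ for its part with first coordinate $i$.

A formula accesses the instance by querying the $f_i$. It has *cost* $s$ if $\mathbf x$ has at most $s$ bits, $k\le s$, and each evaluation of $\phi$ or $g_l$ makes at most $s$ adaptive queries. It *encodes* a promise problem if it is satisfiable on Yes instances and not $\frac12$-satisfiable on No instances.

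Our lower bounds restrict nothing else. Computation and the number of counted variables are unlimited, and thresholds may depend on $\mathbf x$. In particular, a deterministic reduction may make queries before writing its formula. Their answers can be added to $\mathbf x$ and checked by $\phi$.

**Product systems.** Let $A$ be as in Section 2.2, with no zero column. Let $\theta\in[0,m]^r$ and $\alpha_i=\log|S_i|$. The problem $\mathrm{Prod}(A,\theta,\Delta)$ has
$$\text{Yes: }\langle A_j,\alpha\rangle\ge\theta_j\ \text{ for all }j,\qquad\text{No: }\langle A_j,\alpha\rangle\le\theta_j-\Delta\ \text{ for some }j .$$
Thus row $j$ asks that $\prod_i|S_i|^{A_{ji}}\ge2^{\theta_j}$, up to a factor $2^\Delta$. We use $0\cdot(-\infty)=0$, so an instance with an empty $S_i$ is a No instance.

Throughout the lower bounds, $m$ exceeds an absolute constant, $d\le2^m$, and
$$\delta=2^{-m/20},\qquad\theta^*=(m/2,\dots,m/2).$$

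## 4 The Factor-SMC Encoding

The motivation for the encoding is that decision variables can store intermediate values. Suppose $A=BW$ with nonnegative factors and $k$ rows in $W$. We guess lower bounds $u_l$ on the $k$ numbers $\langle W_l,\alpha\rangle$ and certify each with one predicate. Since $B\ge0$, the Boolean part can then check $Bu\ge\theta$. Algorithm 1 adds the necessary rounding.

> **Algorithm 1: Factor-SMC.**
>
> *Input:* $\theta$, $\Delta$, nonnegative vectors $w_1,\dots,w_k$ that each sum to 1, and coefficients $B_{jl}\ge0$ with $\|A_j-\sum_lB_{jl}w_l\|_1\le\Delta/(4m)$ for all $j$.
>
> 1. Set $T=\lceil21dm/\Delta\rceil$, $W_{li}=\lfloor Tw_{li}\rfloor$ and $V_{jl}=\lfloor TB_{jl}\rfloor$.
> 2. The decision variables are strings $\mathbf y^0_1,\dots,\mathbf y^0_d$ and integers $u_1,\dots,u_k\in[0,Tm]$.
> 3. The formula $\phi$ requires all $f_i(\mathbf y^0_i)=1$, all $b_l=1$, and $\sum_lV_{jl}u_l\ge T^2(\theta_j-\Delta/2)$ for all $j$.
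> 4. Predicate $l$ is $\ 2^{Tm-u_l}\prod_i|S_i|^{W_{li}}\ge2^{Tm}$.

The main theorem says that no black-box construction does better, apart from a constant factor in the approximation error of the rank.

**Theorem 3.** Let $8\delta\le\Delta\le m$.

- For every $\theta$, the problem $\mathrm{Prod}(A,\theta,\Delta)$ has a one-sided encoding with $\rho_{\Delta/(4m)}(A)$ predicates and circuit size $\mathrm{poly}(m,d,r,1/\Delta)$.
- Let $\Psi$ be a one-sided formula of cost at most $2^{m/20}$ with fewer than $\rho_{8\Delta/m}(A)$ predicates. If $\Psi$ is satisfiable on every Yes instance of $\mathrm{Prod}(A,\theta^*,\Delta)$, then it is $\frac34$-satisfiable on some No instance.

*Proof.* **Claim 1.** Run Algorithm 1 with $k=\rho_{\Delta/(4m)}(A)\le d$. Note that $\sum_lB_{jl}\le2$. Suppose $\alpha\in[0,m]^d$ and $|u_l-\langle W_l,\alpha\rangle|\le1$ for all $l$. Then
$$\Big|T^{-2}\sum_lV_{jl}u_l-\langle A_j,\alpha\rangle\Big|\le\frac2T+\frac{2dm}T+\frac{km}T+\frac\Delta4<\frac\Delta2.\tag{1}$$
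The four terms come from the error in $u_l$, the rounding of $w$, the rounding of $B$, and the approximation of $A_j$.

On a Yes instance every $S_i$ is nonempty. Taking $u_l=\lfloor\langle W_l,\alpha\rangle\rfloor$ satisfies the predicates, and it satisfies $\phi$ by (1).

Conversely, suppose the formula is $\frac12$-satisfiable. Then every $S_i$ is nonempty and $u_l\le\langle W_l,\alpha\rangle+1$. Since $V\ge0$, inequality (1) gives
$$\theta_j-\frac\Delta2\le T^{-2}\sum_lV_{jl}\big(\langle W_l,\alpha\rangle+1\big)<\langle A_j,\alpha\rangle+\frac\Delta2$$
for all $j$. So the instance is not a No instance.

**Claim 2.** We fix one assignment that works for many random Yes instances and extract a nonnegative vector $w_l$ from each predicate. Some row of $A$ is far from the cone of these vectors, and Lemma 1(3) supplies the direction in which to resample. The full proof is in Appendix A. ∎

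Combining Theorem 3 with Lemma 1(1) gives the exact characterization.

**Corollary 4.** For each fixed $A$ there is $c_A>0$ such that the following holds for all sufficiently large $m$ and all $1\le\Delta\le c_Am$. Every $\mathrm{Prod}(A,\theta,\Delta)$ has a polynomial-size one-sided encoding with $\operatorname{rank}_+(A)$ predicates. Every one-sided encoding of $\mathrm{Prod}(A,\theta^*,\Delta)$ with fewer predicates has cost above $2^{m/20}$.

Known facts about nonnegative rank now transfer to SMC.

- The shelter example gives the classical $4\times4$ matrix of rank 3 and nonnegative rank 4 (Cohen and Rothblum 1993).
- The $d\times d$ matrix $(i-j)^2$, with rows normalized, has nonnegative rank at most $2\log d+2$ (Hrubeš 2012). It has nonnegative rank at least $\log d$, because its $d$ distinct row supports must be unions of generator supports.
- Computing the optimal number of predicates from $A$ is NP-hard (Vavasis 2009).

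## 5 Application 1: The Predicate Hierarchy

**Problem Formulation.** Let $\mathrm{SMC}_k$ be the class of languages that reduce, by deterministic polynomial-time many-one reductions, to the one-sided gap problem with $k$ predicates. Let $\mathrm{SMC}_*$ allow any number. Relative to an oracle, both the reduction and the circuits may query it.

We have $\mathrm{SMC}_1=\mathrm{SBP}$, by raising the count to a high power and summing over decisions. We have $\mathrm{SMC}_*\subseteq\mathrm{AM}$, by the hashing protocol of Goldwasser and Sipser (1986) on which XOR-SMC builds. Both facts relativize.

**Result Analysis.** Take $A=I_d$ and $\Delta=m/9$ in Theorem 3. By Lemma 1(2), $d$ independent lower bounds need $d$ predicates at cost $2^{m/20}$, even with an approximation factor of $2^{m/9}$.

Projected model counting is out of reach for any number of predicates within this cost. Let $d=2^m$. In the problem $\mathrm{Proj}$, a Yes instance has every $S_i$ nonempty, and a No instance has at most half of them nonempty.

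**Theorem 5.** $\mathrm{Proj}$ has no one-sided encoding of cost at most $2^{m/20}$. Moreover, there is an oracle relative to which
$$\mathrm{SBP}=\mathrm{SMC}_1\subsetneq\mathrm{SMC}_2\subsetneq\mathrm{SMC}_3\subsetneq\cdots\subsetneq\mathrm{SMC}_*\subsetneq\mathrm{AM}.$$

The proof is in Appendix B.

## 6 Application 2: Planning with a Weaker Solver

**Problem Formulation.** There are $2^h$ plans, each with its own black-box instance of $\mathrm{Prod}(A,\theta^*,\Delta)$, where $8\delta\le\Delta\le m$. We must distinguish the case that some plan is Yes from the case that all plans are No.

**SMC Formulation.** Adding the plan to the decision variables of Algorithm 1 gives a single formula. Suppose instead that our solver accepts only one-sided formulae of cost $s$ with fewer than $\rho_{8\Delta/m}(A)$ predicates. It may return any $\frac12$-satisfying assignment, and it may answer "unsat" if the formula is unsatisfiable. An algorithm sees the black boxes only through this solver and must be correct for all valid answers.

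**Theorem 6.** Suppose a deterministic algorithm solves the planning problem in $R$ rounds of at most $Q$ parallel calls, and $s+\lceil\log(QR)\rceil\le2^{m/20}$. Then
$$6QRs^2\,(Q+1)^R\ge2^h .$$

The proof is in Appendix C.

**Result Analysis.** Let $m=h$, and let $s$ be polynomial in $h$. A nonadaptive algorithm needs $2^{\Omega(h)}$ calls. With polynomially many calls per round, $\Omega(h/\log h)$ rounds are necessary. For $A=I_2$ and $\Delta=m/9$, this applies to every deterministic black-box scheme that scalarizes two counting objectives for an approximate marginal MAP solver.

## 7 Application 3: Two-Sided Predicates

**Problem Formulation.** Li, Jiang, and Xue first define SMC with two-sided predicates and then pass to the one-sided form. We show that the hierarchy is created by this step. Our construction adapts an idea of Feigenbaum and Fortnow (1993): individual one-sided bounds become tight once their total is bounded from the other side.

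**Theorem 7.**

- A deterministic polynomial-time algorithm maps every two-sided formula $\Psi$, given by circuits, to a two-sided formula $\Psi'$ with two predicates. If $\Psi$ is satisfiable, so is $\Psi'$. If $\Psi'$ is $\frac12$-satisfiable, so is $\Psi$. The algorithm uses the $g_l$ as black boxes.
- $\mathrm{Prod}(I_2,\theta^*,m/9)$ has no two-sided encoding with one predicate and cost at most $2^{m/20}$.

The proof is in Appendix D.

**Result Analysis.** For deterministic black-box encodings, one upper bound and one lower bound express every approximate SMC formula. No fixed number of lower bounds can express even all one-sided formulae.

## 8 Conclusion

For deterministic black-box encodings of product constraints, the number of one-sided counting predicates is governed by nonnegative rank. This yields an infinite relativized hierarchy between SBP and AM, whereas two-sided SMC needs only two predicates.

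Our lower bounds do not apply to randomized encodings or to encodings that inspect the counted formulae. Theorem 6 also leaves open whether polynomially many fully adaptive calls to a one-predicate solver can deterministically solve two-predicate SMC.

## Appendix A: Proof of Theorem 3, Claim 2

Put $s=\lfloor2^{m/20}\rfloor$, $\lambda=1+\delta$ and $p=\lambda2^{-m/2}$. By the Chernoff bound, a $p$-random instance has all $|S_i|\ge2^{m/2}$ except with probability $2^me^{-\delta^22^{m/2}/8}=o(1)$. It is then a Yes instance. The proof uses only the following consequence of the hypothesis.

> $(\ast)$ $\Psi$ is satisfiable with probability at least $1/3$ on a $p$-random instance.

A computation *path* $C$ consists of the set $C^+$ of queries answered 1 and the set $C^-$ of queries answered 0. Each has at most $s$ elements. For fixed $\mathbf x$, let $\mathcal C_l$ be the multiset of accepting paths of $g_l(\mathbf x,\mathbf y)$ over all $\mathbf y$. On instance $S$,
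$$G_l(\mathbf x)=\#\{C\in\mathcal C_l:\ C^+\subseteq S,\ C^-\cap S=\emptyset\}.$$
A *certificate* is an assignment $(\mathbf x,\mathbf b)$ together with an accepting path $C_0$ of $\phi(\mathbf x,\mathbf b)$. There are at most $2^{3s}$ certificates.

### A.1 Extracting a monotone core

**Lemma 8.** Let $\Psi$ be a one-sided formula of cost $s$ satisfying $(\ast)$. There are sets $Z\subseteq U\subseteq\Omega$ and an assignment $(\mathbf x,\mathbf b)$ with the following properties. Each active $l$ has a multiset $\mathcal D_l$ of subsets of $U\setminus Z$, each of size at most $s$, and:

- **(a)** $|U_i|\le\lambda^32^{3m/4}$ for all $i$, and $|Z|\le5\cdot2^{m/10}$.
- **(b)** On every instance $S$ with $Z\subseteq S\subseteq U$, the formula $\phi(\mathbf x,\mathbf b)$ is true and $G_l(\mathbf x)\ge H_l(S):=\#\{D\in\mathcal D_l:D\subseteq S\}$.
- **(c)** $P_l:=\sum_{D\in\mathcal D_l}2^{-m|D|/4}\ge\frac78K_l$.

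*Proof.* Let $U$ be a $p^*$-random subset of $\Omega$, with $p^*=\lambda^22^{-m/4}$. Let $S$ be a $\pi$-random subset of $U$, with $\pi=2^{-m/4}/\lambda$. Then $S$ is a $p$-random instance. Given $S$, each element outside $S$ lies in $U$ with probability at most $p^*$.

For each $S$ on which $\Psi$ is satisfiable, fix a satisfying certificate that depends on $S$ alone. Call a path $C$ *spoiled* if $C^-\cap U\ne\emptyset$. Given $S$, a path followed on $S$ is spoiled with probability at most $sp^*$. By Markov's inequality, more than $1/8$ of the paths counted by an active $G_l$ are spoiled with probability at most $8sp^*$.

We have $(8s+1)sp^*=o(1)$. By the Chernoff bound, the bounds on $|U_i|$ in (a) also fail with probability $o(1)$. So with probability at least $1/4$, all of the following hold:

- the bounds on $|U_i|$ hold;
- $\Psi$ is satisfiable on $S$, and the path $C_0$ of its certificate is unspoiled;
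- each active $l$ has at least $\frac78K_l$ unspoiled paths $C\in\mathcal C_l$ with $C^+\subseteq S$.

Fix $U$ for which the conditional probability of this event is at least $1/4$. Then fix the most likely certificate. This gives an event $\mathcal A$, over the choice of $S\subseteq U$, with probability at least $2^{-3s-2}$.

Apply Lemma 2 to obtain $Z$ and $\mathcal A'$. Since $\log\lambda\ge\delta$, we have $|Z|\le(3s+2)/\delta$, which completes (a). Given $\mathcal A'$, each $D\subseteq U\setminus Z$ lies in $S$ with probability at most $(\lambda\pi)^{|D|}=2^{-m|D|/4}$. Elements of $C_0^+$ lie in $S$ with probability 1, so $C_0^+\subseteq Z$.

Let $\mathcal D_l$ consist of the sets $C^+\setminus Z$, for all unspoiled $C\in\mathcal C_l$ with $C^+\subseteq U$. Then (b) holds. Finally, $\frac78K_l\le\mathbb E[H_l(S)\mid\mathcal A']\le P_l$, which is (c). ∎

### A.2 Satisfying all predicates together

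**Lemma 9.** In the setting of Lemma 8, let $S'$ be a random set with $Z\subseteq S'\subseteq U$ that is an increasing function of independent bits. Suppose that for each active $l$, we have $\mathbb EH_l(S')\ge P_l$, and $\Pr[D\subseteq S']\ge2^{-ms/2}$ for all $D\in\mathcal D_l$. Then $\Psi$ is $\frac34$-satisfiable on $S'$ with probability at least $2^{-ms^2}$.

*Proof.* We always have $H_l\le|\mathcal D_l|\le2^{ms/2}\,\mathbb EH_l$. Hence the event $E_l=\{H_l\ge\frac78\mathbb EH_l\}$ satisfies
$$\mathbb EH_l\le\tfrac78\,\mathbb EH_l+\Pr[E_l]\,2^{ms/2}\,\mathbb EH_l .$$
So $\Pr[E_l]\ge2^{-ms/2-3}\ge2^{-ms}$. These events are increasing, and there are at most $s$ of them. By Harris's inequality they hold together with probability at least $2^{-ms^2}$. In that case (b) and (c) give $G_l(\mathbf x)\ge\frac{49}{64}K_l\ge\frac34K_l$ for every active $l$. ∎

### A.3 Choosing the direction

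For $D\subseteq\Omega$, let $e(D)=(|D_1|,\dots,|D_d|)$. For each active $l$, define
$$w_l=\frac1{P_l}\sum_{D\in\mathcal D_l}2^{-m|D|/4}\,e(D)\in\mathbb R^d_{\ge0}.$$
There are fewer than $\rho_{8\Delta/m}(A)$ such vectors. So some row $A_j$ is at distance more than $8\Delta/m$ from their cone. Lemma 1(3), scaled by $m/4$, gives $v\in[-m/4,m/4]^d$ with
$$\langle w_l,v\rangle\ge0\ \text{ for all active }l,\qquad\langle A_j,v\rangle<-2\Delta .$$

Form $S'$ by taking $Z$ and adding each element of $U_i\setminus Z$ independently with probability $2^{v_i-m/4}\in[2^{-m/2},1]$. By Jensen's inequality,
$$\mathbb EH_l(S')=\sum_{D\in\mathcal D_l}2^{-m|D|/4}\,2^{\langle e(D),v\rangle}\ge P_l\,2^{\langle w_l,v\rangle}\ge P_l .$$
By Lemma 9, $\Psi$ is $\frac34$-satisfiable on $S'$ with probability at least $2^{-m2^{m/10}}$.

The mean of $|S'_i\setminus Z|$ is at most $M_i=\lambda^32^{m/2+v_i}$, and $M_i\ge2^{m/4}$. By the Chernoff bound, some $|S'_i\setminus Z|$ exceeds $(1+\delta)M_i$ with probability at most
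$$2^m\exp(-2^{3m/20}/3)<2^{-m2^{m/10}} .$$
Hence there is an outcome on which $\Psi$ is $\frac34$-satisfiable and no such excess occurs.

Since $|Z|\le\delta M_i$, this outcome has $|S'_i|\le(1+2\delta)M_i\le\lambda^52^{m/2+v_i}$. Thus $\alpha_i\le m/2+v_i+8\delta$ for all $i$, and
$$\langle A_j,\alpha\rangle<m/2-2\Delta+8\delta\le m/2-\Delta .$$
So the outcome is a No instance. ∎

## Appendix B: Proof of Theorem 5

**Projected counting.** A $p$-random instance is a Yes instance of $\mathrm{Proj}$ with probability $1-o(1)$. Any encoding of cost $s$ therefore satisfies $(\ast)$, and Lemma 8 applies.

Let $I$ be a $\frac14$-random subset of $[d]$, and put $S'=Z\cup\bigcup_{i\in I}U_i$. Each $D\in\mathcal D_l$ lies in $S'$ with probability at least $4^{-|D|}\ge2^{-m|D|/4}$. So Lemma 9 applies.

We have $\Pr[|I|>d/3]\le e^{-d/108}<2^{-ms^2}$. Hence the formula is $\frac34$-satisfiable on some outcome with $|I|\le d/3$. At most $|I|+|Z|\le d/2$ of its sets are nonempty. It is a No instance, which is a contradiction.

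**The oracle.** Reserve a separate part of the oracle for each pair $(k,m)$, with $k\in\{1,2,\dots\}\cup\{*\}$. It holds an instance of $\mathrm{Prod}(I_{k+1},\theta^*,m/9)$, or of $\mathrm{Proj}$ when $k=*$. Let $L_k$ contain $1^m$ when this instance is Yes.

Provided all promises hold, $L_k\in\mathrm{SMC}_{k+1}$ for finite $k$. Also $L_*\in\mathrm{AM}$: Arthur picks two random indices, and Merlin gives a model for each.

Enumerate all pairs consisting of an index $k$ and a clocked reduction with the corresponding number of predicates. At each stage, choose $m$ so large that part $(k,m)$ is untouched and the reduction on $1^m$ has cost at most $2^{m/20}$. Set to 0 all other undecided oracle bits that the reduction or its formula could read. By Theorem 3 and Lemma 1(2), or by the first part of this proof, the reduction fails on some Yes or No instance. Place that instance in part $(k,m)$.

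Parts that are never chosen stay empty and are No instances, so all promises hold. Thus $L_k\notin\mathrm{SMC}_k$ for every $k$, including $k=*$. ∎

## Appendix C: Proof of Theorem 6

Put $J=(Q+1)^R$, and suppose $2^h>6QRs^2J$. We maintain an input on which all plans are No, together with a valid transcript of the algorithm. Its output must therefore be No.

Initially all plans are empty. Whenever we answer a call afresh, we return a $\frac34$-satisfying assignment if one exists, and "unsat" otherwise. We now perform the following step $J$ times.

**Choose a plan.** Pick a plan $z$ not chosen before such that, for every assignment in the transcript:

- $\phi$ does not query plan $z$;
- for each active predicate, at most a fraction $1/(4J)$ of the currently accepted $\mathbf y$ query plan $z$.

At most $J+QR(s+4Js^2)\le6QRs^2J$ plans are excluded, so $z$ exists. Overwriting plan $z$ in any way keeps each $\phi$ true and multiplies each active count by at least $1-1/(4J)$. Since $\frac34(1-\frac1{4J})^J\ge\frac9{16}$, all assignments in the transcript stay valid through $J$ steps.

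**Overwrite it.** If any Yes instance is placed at $z$, the correct output becomes Yes. So some call answered "unsat" must become satisfiable.

View the disjunction of these calls as a formula in the instance at $z$. Using $\lceil\log(QR)\rceil$ selector bits, it has cost at most $2^{m/20}$ and fewer than $\rho_{8\Delta/m}(A)$ predicates. It is satisfiable on every Yes instance. By Theorem 3 it is $\frac34$-satisfiable on some No instance, which we place at $z$.

**Repair the transcript.** Take the earliest round in which some call answered "unsat" is now $\frac34$-satisfiable. Give assignments to all such calls in that round, and keep all other answers through that round. Answer the later rounds afresh. The resulting transcript is valid.

Record how many assignments are returned in each round. This vector lies in $\{0,\dots,Q\}^R$ and increases lexicographically at every step. It has only $J$ possible values, so it cannot increase $J$ times. This is a contradiction. ∎

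## Appendix D: Proof of Theorem 7

**Claim 1.** Let $\Psi$ have $k\ge1$ predicates, each with at most $\ell$ counted variables. Put $a_l=4G_l(\mathbf x)+1\in[1,2^{\ell+3})$. Let $T$ be the least integer with $(4/3)^T\ge2(4k)^k$.

The decision variables of $\Psi'$ are $\mathbf x$, $\mathbf b$ and integers $u_l\in[0,T(\ell+3)]$. Write $\xi_l=a_l^T2^{-u_l}$. The Boolean part requires $\phi(\mathbf x,\mathbf b)$ and, for each $l$,
$$b_l\Rightarrow2^{u_l+1}>(4K_l+1)^T,\qquad\neg b_l\Rightarrow2^{u_l}<(4K_l+1)^T .$$
It also fixes the truth values of two predicates so that they assert
$$\prod_l\xi_l\ge1\qquad\text{and}\qquad\sum_l\xi_l<2k .$$
After multiplication by $2^{kT(\ell+3)}$, both left sides are model counts of polynomial-size circuits.

If $(\mathbf x,\mathbf b)$ satisfies $\Psi$, take $u_l=\lfloor T\log a_l\rfloor$. Then $1\le\xi_l<2$, and all requirements hold.

Conversely, suppose $\Psi'$ is $\frac12$-satisfied. Then $\prod_l\xi_l\ge\frac12$ and $\sum_l\xi_l<4k$. Hence $(4k)^{-k}\le\xi_l<4k$ for each $l$.

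- If $b_l=1$, then $a_l^T>\frac12(4k)^{-k}(4K_l+1)^T$. So $a_l>\frac34(4K_l+1)$, which gives $G_l\ge K_l/2$.
- If $b_l=0$, then $a_l^T<4k(4K_l+1)^T$. So $a_l<\frac43(4K_l+1)$, which gives $G_l<2K_l$.

Thus $(\mathbf x,\mathbf b)$ $\frac12$-satisfies $\Psi$.

**Claim 2.** Suppose a one-predicate encoding exists, and use the notation of Appendix A. For some value of $b_1$, it is satisfiable with that value on a $p$-random instance with probability at least $1/3$.

If that value is 1, forcing $b_1=1$ gives a one-sided formula satisfying $(\ast)$. Since $\rho_{8/9}(I_2)=2$, Appendix A gives a No instance on which it is $\frac34$-satisfiable. This is a contradiction.

If that value is 0, some certificate $(\mathbf x,0,C_0)$ satisfies the formula on an event $\mathcal A$ of probability at least $2^{-3s-2}$. Apply Lemma 2 with $U=\Omega$, $\pi=p$ and with 2 in place of $\lambda$. This gives $Z$ and $\mathcal A'$ with $|Z|\le3s+2$, so $Z$ is a No instance.

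We have $C_0^+\subseteq Z$ because $2p<1$. We have $C_0^-\cap Z=\emptyset$ because $Z$ is contained in a member of $\mathcal A$. Thus $\phi(\mathbf x,0)$ is true on $Z$.

Given $\mathcal A'$, every path accepted on $Z$ is accepted on $S$ with probability at least $1-2ps\ge\frac12$. The count on $Z$ is therefore at most twice the conditional expectation of the count on $S$, which is less than $K_1$. So the formula is $\frac12$-satisfiable on the No instance $Z$, again a contradiction. ∎
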